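\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dpin}{dp_{\mathrm{in}}}
\newcommand{\dpout}{dp_{\mathrm{out}}}
\newcommand{\bk}{\mathbf{k}}
\title{Entropy-Constrained Adaptive Stochastic Quantization\\ to Within $\eps$ Bits in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropy-Constrained Adaptive Stochastic Quantization (ECASQ) asks for at most $s$ values, out of $p$ permissible ones, to which a length-$d$ vector can be rounded without bias, with small Mean Squared Error (MSE) and small output entropy. Ben Basat, Ben-Itzhak, Mitzenmacher and Vargaftik solve its Lagrangian form in $O(d+sp^2)$ time, either exactly in $O(d+p^2)$ space or with a loss of one bit per entry in $O(d+p)$ space.

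We reduce the loss from one bit to any $\eps>0$ and the runtime from quadratic to linear in $p$. Our deterministic algorithm takes $O(d+sp\log^2 s/\eps)$ time and, for fixed $\eps$, $O(d+p)$ space. We also handle a hard entropy budget $b$ without time-sharing. In $O(d)+\widetilde O(s^2p/\eps^{5/2})$ time we find a single quantizer that meets the budget and whose MSE is at most the optimum for $b-\eps$ bits. For a hard budget, the case $\eps=0$ is NP-hard.
\end{abstract}

\section{Introduction}

Gradients, weights and caches are routinely quantized before they are stored or sent. Unbiased quantizers are attractive because their errors average out, and their output can be shortened further by an entropy coder~\cite{qsgd,dme}. The quantization values should then be chosen with both the input and the coder in mind. This choice is repeated for every vector, so it has to be cheap.

Let $X\in\mathbb R^d$ be the input and let $P\subset\mathbb R$ be a set of $p$ permissible values. A \emph{codebook} is a set $Q\subseteq P$ of at most $s$ values with $\min Q\le\min X$ and $\max Q\ge\max X$. Each entry is rounded without bias to one of the two values of $Q$ around it. We write $\MSE(Q)$ for the expected total squared error and $H(Q)$ for the entropy, in bits, of the rounded value of a uniformly random entry.

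\textbf{Adaptive Stochastic Quantization} (ASQ) minimizes $\MSE(Q)$ alone~\cite{zipml}. Its interval costs satisfy the quadrangle inequality, so matrix searching solves it in time linear in the number of candidates per quantization value~\cite{quiver}, as it does for deterministic quantizers~\cite{wu}. White and Singal~\cite{white} give further speedups. These algorithms do not account for entropy.

\textbf{Entropy-constrained design} is classical for biased quantizers. Chou, Lookabaugh and Gray~\cite{clg} alternate between optimizing the quantizer and its code lengths. Muresan and Effros~\cite{me} find globally optimal scalar quantizers as shortest paths, and Zheng and Dumitrescu~\cite{zd} accelerate related path problems with a partial Monge property.

\textbf{The ECASQ problem} of Ben Basat et al.~\cite{ecasq} combines the two. Its hard-budget form and its Lagrangian form ($\lambda$-ECASQ) are
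\[
\OPT(b)=\min\{\MSE(Q): H(Q)\le b\}
\qquad\text{and}\qquad
\min_Q\ \MSE(Q)+\lambda H(Q),
\]
where $Q$ ranges over codebooks and $\min\emptyset=\infty$. They give an exact dynamic program (DP) for $\lambda$-ECASQ. They also give a linear-space DP that replaces $H$ by a surrogate lying between $H$ and $H+1$. Both are quadratic in $p$, and to our knowledge they are the best algorithms known. Say that $Q$ \emph{loses $\eps$ bits} if
\begin{equation}\label{eq:loss}
\MSE(Q)+\lambda H(Q)\le \MSE(Q')+\lambda\,(H(Q')+\eps)\qquad\text{for every codebook }Q'.
\end{equation}
Our main result compares with theirs as follows, omitting an additive $O(d)$.
\begin{center}
\begin{tabular}{l|c|c|c}
 & Loss in bits per entry & Time & Space\\ \hline
Exact DP \cite{ecasq} & $0$ & $O(sp^2)$ & $O(p^2)$\\
Approximate DP \cite{ecasq} & $1$ & $O(sp^2)$ & $O(p)$\\
Theorem~\ref{thm:main} & any $\eps\in(0,1]$ & $O(sp\log^2 s/\eps)$ & $O(p\,\eps^{-1/2}\log(2/\eps))$
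\end{tabular}
\end{center}
For any fixed $\eps<1$, the new algorithm has a better guarantee than the approximate DP, is asymptotically faster, and uses the same space. For $P=X$, the runtime drops from $O(sd^2)$ to $O(sd\log^2 s)$.

A multiplier reaches only the convex hull of the entropy--MSE tradeoff, so~\cite{ecasq} meets a hard budget by time-sharing two quantizers. We recover this guarantee up to $\eps$ bits (Proposition~\ref{prop:ts}). We also give an approximation scheme, near-linear in $p$, for the original problem with a single quantizer (Theorem~\ref{thm:hard}), and show that this problem is NP-hard (Proposition~\ref{prop:np}). We do not improve the bounds for solving $\lambda$-ECASQ exactly, and we report no experiments.

\textbf{Solution Overview.}
The frequency of a quantization value depends on both of its neighbors, which is why the exact DP has a state for every pair of values. We instead attach a code length to each value, as in~\cite{clg}, and turn Kraft's inequality into an additive penalty. The error from rounding a code length is of second order, so $K=O(\log s/\sqrt\eps)$ lengths suffice.

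This leaves $pK$ states per layer but still quadratically many transitions, and their costs need not satisfy the quadrangle inequality. Our main step is to recover the inequality. We lift each value to a parabola whose height depends on its code length, so that a codebook becomes a polygonal line. An exchange argument confines the slopes of an optimal line, and the transitions that obey these slope bounds do satisfy the inequality. A layer then reduces to $K^2$ calls to SMAWK~\cite{smawk}.

The use of SMAWK and of Hirschberg's method~\cite{hirschberg} follows~\cite{ecasq}, where lower convex envelopes also appear in the analysis of time-sharing. Uncrossing chords of a convex polygon is a standard idea~\cite{bddg,smawk}.

\section{Preliminaries}

As in~\cite{ecasq}, the entries $x_1\le\dots\le x_d$ and the set $P$ are sorted, $2\le s\le p$, a codebook exists, and arithmetic and logarithms on reals take constant time. We also allow square roots, floors, and operations on words of $\Theta(\log(p/\eps))$ bits. Throughout, $0<\eps\le1$, and $\widetilde O$ hides factors polylogarithmic in $p/\eps$.

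Let $N(t)$ be the fraction of entries that are at most $t$. For $u<v$ in $P$, with sums over the entries $x$, let
\[
C(u,v)=\frac1d\sum_{u<x\le v}(v-x)(x-u),\quad
D(u,v)=\frac1d\sum_{u<x\le v}\frac{v-x}{v-u},\quad
U(u,v)=\frac1d\sum_{u<x\le v}\frac{x-u}{v-u}.
\]
Prefix sums of $1$, $x$ and $x^2$ give each of these in $O(1)$ time after $O(d+p)$ preprocessing. For $Q=\{q_1<\dots<q_m\}$ we have $\MSE(Q)=d\sum_{i<m} C(q_i,q_{i+1})$. The frequency of $q_i$ is
\[
f_i=U(q_{i-1},q_i)+D(q_i,q_{i+1}),
\]
where the first term is replaced by $N(q_1)$ if $i=1$ and the second by $0$ if $i=m$. We write $R(Q)=H(Q)\ln2=\sum_i f_i\ln(1/f_i)$ for the entropy in nats.

A matrix $T$ with entries in $\mathbb R\cup\{\infty\}$ is \emph{totally monotone} if, for rows $v<v'$ and columns $u<u'$,
\[
T[v,u]>T[v,u']\ \Longrightarrow\ T[v',u]>T[v',u'].
\]
Given constant-time access to the entries of such a matrix, SMAWK~\cite{smawk} finds the leftmost minimum of every row in time and space linear in the number of rows and columns.

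\section{ECASQ with Explicit Code Lengths}

Let $\delta=\sqrt\eps/7$ and define
\[
\rho_k=\min\Bigl\{1,\frac{(1+\delta)^k-1}{\sqrt s}\Bigr\},\qquad r_k=\rho_k^2,\qquad \ell_k=\ln(1/r_k).
\]
Let $K=O(\log s/\sqrt\eps)$ be the first index with $\rho_K=1$. The \emph{labels} are $1,\dots,K$. Label $k$ stands for a model probability $r_k>0$ and a code length $\ell_k\ge0$. For every label,
\begin{equation}\label{eq:step}
\rho_k-\rho_{k-1}\le\delta\,(\rho_{k-1}+s^{-1/2}).
\end{equation}
A \emph{labeled codebook} $(Q,\bk)$ assigns a label $k_i$ to each $q_i$. The model probabilities need not sum to one. Its \emph{rate} is
\[
\widetilde R(Q,\bk)=\sum_i f_i\ell_{k_i}+\sum_i r_{k_i}-1 .
\]
The rate is an accurate upper bound on the entropy (proof in Appendix~\ref{app:rate}).

\begin{lemma}\label{lem:rate}
Let $Q$ be a codebook. Every labeling satisfies $\widetilde R(Q,\bk)\ge R(Q)$. Some labeling satisfies $\widetilde R(Q,\bk)\le R(Q)+16\delta^2$, and any such labeling has $\sum_i r_{k_i}\le3$.
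\end{lemma}

Fix $\lambda>0$ (the case $\lambda=0$ is ASQ) and put $\Lambda=\lambda/(d\ln2)$. We minimize
\[
J(Q,\bk)=\MSE(Q)/d+\Lambda\bigl(\widetilde R(Q,\bk)+1\bigr),
\]
and call its minimum $J^*$. An \emph{edge} goes from a value $u$ with label $k$ to a value $v>u$ with label $k'$. Its cost is
\[
w_{k,k'}(u,v)=C(u,v)+\Lambda\bigl(\ell_kD(u,v)+\ell_{k'}U(u,v)\bigr).
\]
The formula for $f_i$ shows that $J$ is a sum of local terms:
\begin{equation}\label{eq:local}
J(Q,\bk)=\Lambda\ell_{k_1}N(q_1)+\sum_{i<m}w_{k_i,k_{i+1}}(q_i,q_{i+1})+\Lambda\sum_i r_{k_i}.
\end{equation}

There is also a geometric description. \emph{Lift} a value $v$ with label $k$ to the point $\pi_k(v)=(v,\,v^2+\Lambda\ell_k)$. If $g$ is the line through $\pi_k(u)$ and $\pi_{k'}(v)$, then
\begin{equation}\label{eq:seg}
w_{k,k'}(u,v)=\frac1d\sum_{u<x\le v}\bigl(g(x)-x^2\bigr),
\end{equation}
because the chord of $x^2$ over $[u,v]$ exceeds $x^2$ by $(v-x)(x-u)$. Hence, if $g$ is the polygonal line through all the lifted values of $(Q,\bk)$, then
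\begin{equation}\label{eq:geo}
J(Q,\bk)=\frac1d\sum_{x}\bigl(g(x)-x^2\bigr)+\Lambda\sum_i r_{k_i}.
\end{equation}

\section{The Near-Linear Dynamic Program}

We use a layered graph. Layer $i\le s$ has an \emph{entry} node and an \emph{exit} node for each value $v\in P$ and label $k$. Their distances from a source are given by
\begin{align}
\dpin(1,v,k)&=\Lambda\ell_kN(v)\ \text{ if $v\le x_1$, and $\infty$ otherwise},\notag\\
\dpout(i,v,k')&=\min_k\ \bigl\{\dpin(i,v,k)+\Lambda\max(r_k,r_{k'})\bigr\},\label{eq:out}\\
\dpin(i+1,v,k')&=\min_k\ \min_{u<v}\ \bigl\{\dpout(i,u,k)+w_{k,k'}(u,v)\bigr\}.\label{eq:in}
\end{align}
A path is \emph{complete} if it leads from the source to an exit node, in any layer, with $v\ge x_d$. A path may enter and leave a value with different labels. This freedom is needed only to save space.

By~\eqref{eq:local}, every labeled codebook gives a complete path of length $J(Q,\bk)$. Conversely, take a complete path and give each of its values the larger of its two labels. Larger labels have shorter code lengths, and $N,D,U\ge0$. So the resulting labeled codebook has $J$ at most the length of the path. The shortest complete path therefore has length $J^*$. Evaluated directly, the recurrence takes $O(sp^2K^2)$ time.

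\subsection{Reducing the runtime with SMAWK}

When $k\ne k'$, the two ends of an edge lie on different parabolas, and $w_{k,k'}$ need not satisfy the quadrangle inequality. We discard the edges that cause this.

Let $v^-$ and $v^+$ be the predecessor and successor of $v$ in $P$, taken as $-\infty$ and $+\infty$ when they do not exist. An edge is \emph{admissible} if
\[
u^-+u\ \le\ \text{the slope from $\pi_k(u)$ to $\pi_{k'}(v)$}\ \le\ v+v^+ .
\]
This slope is $u+v+\Lambda(\ell_{k'}-\ell_k)/(v-u)$, so the condition is equivalent to
\begin{equation}\label{eq:adm}
-(v-u)(v-u^-)\ \le\ \Lambda(\ell_{k'}-\ell_k)\ \le\ (v-u)(v^+-u).
\end{equation}
In particular, edges with $k=k'$ are always admissible. The next two lemmas are proved in Appendices~\ref{app:adm} and~\ref{app:monge}.

\begin{lemma}\label{lem:adm}
Some labeled codebook of cost $J^*$ uses only admissible edges.
\end{lemma}

\begin{lemma}\label{lem:monge}
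Fix labels $k,k'$ and values $u<u'<v<v'$. If the edge $(u',v)$ is admissible, then so are $(u,v)$, $(u',v')$ and $(u,v')$, and
\[
w_{k,k'}(u,v)+w_{k,k'}(u',v')\ \le\ w_{k,k'}(u,v')+w_{k,k'}(u',v).
\]
\end{lemma}

From now on the graph contains only admissible edges. By Lemma~\ref{lem:adm}, its shortest complete path still has length $J^*$. Fix $i,k,k'$. Let $T[v,u]=\dpout(i,u,k)+w_{k,k'}(u,v)$ if $u<v$ and the edge is admissible, and let $T[v,u]=\infty$ otherwise.

This matrix is totally monotone. Indeed, let $u<u'$ and $v<v'$, and suppose $T[v,u]>T[v,u']$. Then $T[v,u']$ is finite, so Lemma~\ref{lem:monge} applies and $T[v',u']$ is finite too. If $\dpout(i,u,k)=\infty$, we are done. Otherwise all four entries are finite, and
\[
T[v',u]-T[v',u']\ \ge\ T[v,u]-T[v,u']\ >\ 0 .
\]
One SMAWK call thus computes the inner minimum of~\eqref{eq:in} for all $v$ in $O(p)$ time. A layer takes $O(pK^2)$ time, including~\eqref{eq:out}.

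\subsection{Reducing the space with packing and Hirschberg}

Hirschberg's method alone gives $O(d+pK)$ space, which has an extra factor of $\log s$. By~\eqref{eq:out}, however, exit distances at consecutive labels differ by at most $\Lambda(r_{k+1}-r_k)$. After a slight rounding, each difference fits in $O(\log(1/\delta))$ bits. Appendix~\ref{app:space} turns this into the following lemma.

\begin{lemma}\label{lem:space}
A complete path of length at most $J^*+8\Lambda\delta^2$ can be found in $O(d+spK^2)$ time and $O(d+p\,\delta^{-1}\log(1/\delta))$ space.
\end{lemma}

\begin{theorem}\label{thm:main}
For every $\lambda>0$ and $\eps\in(0,1]$, a deterministic algorithm finds a codebook that loses at most $\eps$ bits, in the sense of~\eqref{eq:loss}, using
\[
O\bigl(d+sp\log^2 s/\eps\bigr)\text{ time}\qquad\text{and}\qquad O\bigl(d+p\,\eps^{-1/2}\log(2/\eps)\bigr)\text{ space}.
\]
\end{theorem}

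\begin{proof}
Let $Q$ be the codebook of the path from Lemma~\ref{lem:space}, and let $Q'$ be any codebook. Applying Lemma~\ref{lem:rate} to both gives
\[
\frac{\MSE(Q)}d+\Lambda(R(Q)+1)\ \le\ J^*+8\Lambda\delta^2\ \le\ \frac{\MSE(Q')}d+\Lambda(R(Q')+1)+24\Lambda\delta^2 .
\]
Multiply by $d$, and use $d\Lambda R=\lambda H$ and $24\delta^2\le\eps\ln2$.
\end{proof}

\section{Meeting a Hard Budget with One Quantizer}

The best codebook for a given budget may be optimal for no multiplier~\cite{ecasq}. To compete with it, we record the rounded rate in the state, as is usual for restricted shortest paths~\cite{hassin}. The obstacle is that the rate of an edge depends jointly on its two ends, which prevents matrix searching. We remove this dependence by grouping the edges into blocks.

Define
\[
\sigma(u,v)=N(u)+D(u,v)=N(v)-U(u,v)\ \in\ [N(u),N(v)].
\]
This is the slope between $u$ and $v$ of the convex function $t\mapsto\frac1d\sum_x\max(t-x,0)$. It is therefore nondecreasing in each argument. A \emph{block} consists of nonempty sorted sets $A,B\subseteq P$ with $\max A<\min B$ and two numbers $\sigma^-,\sigma^+$. The following is proved in Appendix~\ref{app:blocks}.

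\begin{lemma}\label{lem:blocks}
For $\eta\in(0,1)$ there is a family of blocks such that every pair $u<v$ of permissible values lies in $A\times B$ for exactly one block, and for that block
\[
\sigma^-\le\sigma(u,v)\le\sigma^+,\qquad \sigma^+-\sigma^-\le\eta\,\bigl(N(v)-N(u)+1/s\bigr).
\]
Its total size $\Sigma=\sum(|A|+|B|)$ and its construction time are $O(p\log^2p\cdot\log s/\eta)$.
\end{lemma}

\begin{theorem}\label{thm:hard}
For every $b\ge0$ and $\eps\in(0,1]$, a deterministic algorithm running in $O(d)+\widetilde O(s^2p/\eps^{5/2})$ time returns a codebook $Q$ with
\[
H(Q)\le b\qquad\text{and}\qquad\MSE(Q)\le\OPT(b-\eps),
\]
or correctly reports that $\OPT(b-\eps)=\infty$.
\end{theorem}

\begin{proof}
Every codebook has $H\le\log_2s$, so we may assume $b\le\log_2s+1$. The longest code length is $\ell_1=\ln(s/\delta^2)$. Apply Lemma~\ref{lem:blocks} with $\eta=\eps\ln2/(8\ell_1)$, and let $\tau=\eps\ln2/(8s)$.

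We give each labeled codebook an integer \emph{charge}. Its first value $u$, with label $k$, is charged $\lceil(\ell_kN(u)+r_k)/\tau\rceil$. An edge from $(u,k)$ to $(v,k')$ is charged $\alpha_k(u)+\beta_{k'}(v)$, where
\[
\alpha_k(u)=\Bigl\lceil\frac{\ell_k(\sigma^+-N(u))}{\tau}\Bigr\rceil,\qquad
\beta_{k'}(v)=\Bigl\lceil\frac{\ell_{k'}(N(v)-\sigma^-)+r_{k'}}{\tau}\Bigr\rceil,
\]
and $\sigma^\pm$ come from the block of $(u,v)$. All charges are nonnegative. The two numerators together exceed $\ell_kD(u,v)+\ell_{k'}U(u,v)+r_{k'}$ by an amount between $0$ and $\ell_1(\sigma^+-\sigma^-)$. Over the edges of a codebook, the widths $\sigma^+-\sigma^-$ sum to at most $2\eta$, and there are fewer than $2s$ ceilings. So the total charge $e$ satisfies
\[
\widetilde R+1\ \le\ \tau e\ \le\ \widetilde R+1+2\ell_1\eta+2s\tau\ =\ \widetilde R+1+\tfrac12\eps\ln2 .
\]

Let $e_{\max}=\lfloor(b\ln2+1)/\tau\rfloor=O(s\log s/\eps)$. By Lemma~\ref{lem:rate}, a labeled codebook of charge at most $e_{\max}$ has $H\le b$. Since $16\delta^2\le\frac12\eps\ln2$, every codebook with $H\le b-\eps$ has a labeling of charge at most $e_{\max}$. It thus suffices to minimize the MSE over labeled codebooks of charge at most $e_{\max}$.

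Let $dp(i,v,k,e)$ be the least sum of interval costs $C$ over labeled sequences of $i$ increasing values that start at or below $x_1$, end at $(v,k)$, and have charge $e\le e_{\max}$. The first layer is immediate. To obtain layer $i+1$, initialize it to $\infty$. Then, for each block and each $0\le e\le e_{\max}$, compute
\[
y(u)=\min_k dp\bigl(i,u,k,e-\alpha_k(u)\bigr)\quad(u\in A),\qquad
z(v)=\min_{u\in A}\{y(u)+C(u,v)\}\quad(v\in B),
\]
and lower $dp(i+1,v,k',e+\beta_{k'}(v))$ to $z(v)$, if that is smaller, for each $v\in B$ and each $k'$. Entries whose charge is out of range count as $\infty$. Every edge lies in a block, so this considers every transition.

Since $\ell_K=0$, we have $C=w_{K,K}$. Lemma~\ref{lem:monge} then shows that SMAWK computes $z$ in $O(|A|+|B|)$ time. The DP takes $O(s\,e_{\max}K\Sigma)=\widetilde O(s^2p/\eps^{5/2})$ time in total. We return the best finite entry with $i\le s$ and $v\ge x_d$, recovering $Q$ from predecessor pointers. If there is none, then $\OPT(b-\eps)=\infty$.
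\end{proof}

The slack $\eps$ cannot be removed, as we show in Appendix~\ref{app:np}.

\begin{proposition}\label{prop:np}
Given rational inputs, deciding whether $\OPT(b)\le M$ is NP-hard, even when $P$ is the set of entries of $X$. Unless $\mathrm{P}=\mathrm{NP}$, the guarantee of Theorem~\ref{thm:hard} cannot be achieved in time polynomial in the input length and $\log(1/\eps)$.
\end{proposition}

\section{Meeting a Hard Budget with Two-Way Time-Sharing}

If time-sharing is allowed, a few runs of the faster algorithm suffice. Following~\cite{ecasq}, the rate and MSE of a mixture of codebooks are the weighted averages of $H$ and $\MSE$. Let $\OPT_{\mathrm{ts}}(b)\le\OPT(b)$ be the least MSE of a mixture of rate at most $b$. We prove the following in Appendix~\ref{app:ts}.

\begin{proposition}\label{prop:ts}
Suppose $X$ and $P$ consist of integers in $[-W,W]$. With $O(1+\log(\log(2dW)\log s/\eps))$ calls to Theorem~\ref{thm:main} at accuracy $\eps/2$, one can find a mixture of at most two codebooks with rate at most $b$ and MSE at most $\OPT_{\mathrm{ts}}(b-\eps)$, or report that the latter is infinite.
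\end{proposition}

\begin{thebibliography}{99}\small
\bibitem{smawk} A. Aggarwal, M. Klawe, S. Moran, P. Shor, R. Wilber. Geometric applications of a matrix-searching algorithm. \emph{Algorithmica}, 1987.
\bibitem{qsgd} D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. \emph{NeurIPS}, 2017.
\bibitem{quiver} R. Ben Basat, Y. Ben-Itzhak, M. Mitzenmacher, S. Vargaftik. Optimal and approximate adaptive stochastic quantization. \emph{NeurIPS}, 2024.
\bibitem{ecasq} R. Ben Basat, Y. Ben-Itzhak, M. Mitzenmacher, S. Vargaftik. Entropy-constrained adaptive stochastic quantization. arXiv:2608.18147, 2026.
\bibitem{bddg} J. Boyce, D. Dobkin, R. Drysdale, L. Guibas. Finding extremal polygons. \emph{SIAM J. Comput.}, 1985.
\bibitem{clg} P. Chou, T. Lookabaugh, R. Gray. Entropy-constrained vector quantization. \emph{IEEE Trans. Acoust., Speech, Signal Process.}, 1989.
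\bibitem{hassin} R. Hassin. Approximation schemes for the restricted shortest path problem. \emph{Math. Oper. Res.}, 1992.
\bibitem{hirschberg} D. Hirschberg. A linear space algorithm for computing maximal common subsequences. \emph{Commun. ACM}, 1975.
\bibitem{karp} R. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, 1972.
\bibitem{kss} M. Kova\v{c}evi\'c, I. Stanojevi\'c, V. \v{S}enk. On the hardness of entropy minimization and related problems. arXiv:1207.1238, 2012.
\bibitem{me} D. Muresan, M. Effros. Quantization as histogram segmentation: Optimal scalar quantizer design in network systems. \emph{IEEE Trans. Inf. Theory}, 2008.
\bibitem{dme} A. T. Suresh, F. Yu, S. Kumar, H. B. McMahan. Distributed mean estimation with limited communication. \emph{ICML}, 2017.
\bibitem{white} N. White, K. Singal. Inner product aware quantization: Provably fast, accurate, and adaptive algorithms. arXiv:2606.00289, 2026.
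\bibitem{wu} X. Wu. Optimal quantization by matrix searching. \emph{J. Algorithms}, 1991.
\bibitem{zipml} H. Zhang, J. Li, K. Kara, D. Alistarh, J. Liu, C. Zhang. ZipML: Training linear models with end-to-end low precision, and a little bit of deep learning. \emph{ICML}, 2017.
\bibitem{zd} Q. Zheng, S. Dumitrescu. Optimal design of a two-stage Wyner--Ziv scalar quantizer with forwardly/reversely degraded side information. \emph{IEEE Trans. Commun.}, 2019.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:rate}}\label{app:rate}

Let $\phi(f,r)=f\ln(f/r)+r-f$, with $\phi(0,r)=r$. Since $\sum_if_i=1$, we have $\widetilde R-R=\sum_i\phi(f_i,r_{k_i})$. The inequalities $1-1/y\le\ln y\le y-1$ give
\[
0\le\phi(f,r)\le(r-f)^2/r,
\]
and the lower bound is the first claim.

Given $f\in[0,1]$, take the smallest label $k$ with $r_k\ge f$. Then $\rho_{k-1}\le\sqrt f\le\rho_k$, and by~\eqref{eq:step},
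\[
\phi(f,r_k)\le\frac{(\rho_k-\sqrt f)^2(\rho_k+\sqrt f)^2}{\rho_k^2}\le4\delta^2\bigl(\sqrt f+s^{-1/2}\bigr)^2\le8\delta^2(f+1/s).
\]
Summing over at most $s$ values gives $16\delta^2$.

Finally, $\phi(f,r)=\phi(f,r/2)+r/2-f\ln2\ge r/2-f\ln2$. So $\widetilde R-R\le16\delta^2$ implies $\sum_ir_{k_i}\le2(\ln2+16\delta^2)\le3$. \qed

\section{Proof of Lemma~\ref{lem:adm}}\label{app:adm}

Let $S$ be a set of at most $s$ lifted values whose abscissas span $[x_1,x_d]$. Let $\mathcal E(S)$ be the convex hull of the upward vertical rays from the points of $S$. The vertices of $\mathcal E(S)$ belong to $S$, have distinct abscissas, and span the same interval as $S$. They therefore form a labeled codebook, whose polygonal line is the lower boundary of $\mathcal E(S)$.

Suppose $S$ is the lift of a labeled codebook of cost $J^*$. Every point of $S$ is then a vertex. Otherwise, keeping only the vertices would not raise the polygonal line and would remove a positive term $\Lambda r_{k_i}$ from~\eqref{eq:geo}. So the polygonal line of $S$ is convex, and $\mathcal E(S)$ is its epigraph. Among the finitely many such $S$, choose one for which $\mathcal E(S)$ is maximal under inclusion.

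Suppose that an edge of $S$, from $Y=\pi_k(u)$ to $Z=\pi_{k'}(v)$, has slope greater than $v+v^+$. Then $v^+\in P$. Let $Z'=\pi_{k'}(v^+)$. The segment $ZZ'$ has slope exactly $v+v^+$, which is less than the slope of $YZ$. This has two consequences.
\begin{itemize}
\item $Z'$ lies strictly below the line $YZ$. That line supports $\mathcal E(S)$, so $Z'\notin\mathcal E(S)$.
\item $Z$ lies above the segment $YZ'$.
\end{itemize}
Hence $S'=(S\setminus\{Z\})\cup\{Z'\}$ satisfies $\mathcal E(S')\supsetneq\mathcal E(S)$. The vertices of $\mathcal E(S')$ form a labeled codebook whose polygonal line is nowhere higher on $[x_1,x_d]$. Its sum of model probabilities is no larger, because $Z'$ has the same label as $Z$. By~\eqref{eq:geo} it also has cost $J^*$, contradicting maximality.

If the slope is less than $u^-+u$, the mirror argument replaces $Y$ by $\pi_k(u^-)$. Thus every edge of $S$ is admissible. \qed

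\section{Proof of Lemma~\ref{lem:monge}}\label{app:monge}

Both products in~\eqref{eq:adm} can only grow when $u$ decreases or $v$ increases. This proves the claim about admissibility.

Let $Y=\pi_k(u)$, $Y'=\pi_k(u')$, $Z=\pi_{k'}(v)$ and $Z'=\pi_{k'}(v')$. Since $(u',v)$ is admissible,
\[
\mathrm{slope}(YY')=u+u'\le(u')^-+u'\le\mathrm{slope}(Y'Z)\le v+v^+\le v+v'=\mathrm{slope}(ZZ').
\]
So $Y,Y',Z,Z'$ is a convex chain, and $Y'$ and $Z$ lie on or below the segment $YZ'$. Write $g_{YZ}$ for the line through $Y$ and $Z$, and similarly for the other pairs. Then $g_{YZ}\le g_{YZ'}$ on $[u,v]$ and $g_{Y'Z'}\le g_{YZ'}$ on $[u',v']$.

We compare the two sides of the inequality one entry $x$ at a time, using~\eqref{eq:seg}. The terms $-x^2$ cancel. For $x\in(u,u']$ and $x\in(v,v']$, the comparison is one of the two inequalities just shown. For $x\in(u',v]$, the left side minus the right side is, up to the factor $1/d$, the affine function
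\[
g_{YZ}+g_{Y'Z'}-g_{YZ'}-g_{Y'Z}.
\]
At $u'$ it equals $g_{YZ}(u')-g_{YZ'}(u')\le0$. At $v$ it equals $g_{Y'Z'}(v)-g_{YZ'}(v)\le0$. It is therefore nonpositive on $[u',v]$. \qed

\section{Proof of Lemma~\ref{lem:space}}\label{app:space}

\paragraph{Rounding.}
Let $\kappa_k=\Lambda\delta^2(r_k+1/s)$, and let $\lceil\cdot\rceil_k$ round up to a multiple of $\kappa_k$. The \emph{rounded length} of a path is obtained by keeping a running total and applying $\lceil\cdot\rceil_k$ at each node with label $k$. It is at least the true length.

The labeled codebook of Lemma~\ref{lem:adm} has the best labeling for its $Q$, so Lemma~\ref{lem:rate} gives $\sum_ir_{k_i}\le3$. Its path has two nodes per value. Its rounded length is thus at most $J^*+2\sum_i\kappa_{k_i}\le J^*+8\Lambda\delta^2$. It remains to find a complete path of least rounded length. Rounding is monotone, so the DP computes least rounded lengths if we round each result after taking the minimum. The SMAWK calls are unaffected.

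\paragraph{Packing.}
For fixed $i$ and $v$, the row of exit values is either entirely infinite or of the form
\begin{equation}\label{eq:row}
y_k=\Bigl\lceil\min_{j\in I}\{z_j+\Lambda\max(r_j,r_k)\}\Bigr\rceil_k\qquad(k=1,\dots,K)
\end{equation}
for some nonempty set of labels $I$ and reals $z_j$. By~\eqref{eq:step},
\[
r_{k+1}-r_k\le2\delta\rho_{k+1}(\rho_{k+1}+s^{-1/2})\le3\delta(r_{k+1}+1/s).
\]
Hence $|y_{k+1}-y_k|\le\Lambda(r_{k+1}-r_k)+\kappa_{k+1}\le(3/\delta+1)\kappa_{k+1}$. We store $y_1$ and the integers $y_{k+1}/\kappa_{k+1}-\lfloor y_k/\kappa_{k+1}\rfloor$, each of $O(\log(1/\delta))$ bits. Since $K=O(\log s/\delta)$ and $s\le p$, a row takes $O(\delta^{-1}\log(1/\delta))$ words. It can be decoded from left to right in $O(1)$ time per entry.

To advance a layer, handle the entry labels $k'$ one at a time. For $k=1,\dots,K$, decode column $k$ of the old exit table from column $k-1$, call SMAWK, and keep the running minima. This yields $\dpin(i+1,\cdot,k')$ in $O(pK)$ time and $O(p)$ extra space. Then fold this column into the new exit table by unpacking, updating and repacking each row. This also takes $O(pK)$ time. The partial rows have the form~\eqref{eq:row}, so they can be packed. A layer therefore takes $O(pK^2)$ time and $O(p\,\delta^{-1}\log(1/\delta))$ space.

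\paragraph{Traceback.}
One forward pass finds the best final node and its rounded length. A \emph{subproblem} consists of a start node with an initial total and an end node with a limit on the total, where some path is known to respect the limit. The start is the source or an exit node, and the end is an exit node. We run the forward DP from the start to the middle layer. The initial table, which has one finite entry, is stored explicitly.

For a node $a$ with label $k$, let $\gamma(a)$ be the largest multiple of $\kappa_k$ that is an acceptable total at $a$, meaning that the end node can still be reached within the limit. Put $\gamma(a)=-\infty$ if the end node is unreachable. A total rounds up to at most $\gamma(a')$ at a node $a'$ exactly when it is at most $\gamma(a')$ before rounding. Therefore
\[
-\gamma(a)=\Bigl\lceil\min_{a\to a'}\{-\gamma(a')+\mathrm{length}(a,a')\}\Bigr\rceil_k .
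\]
This is the forward recurrence on the reversed graph. Now the entry rows have the form~\eqref{eq:row}, and Lemma~\ref{lem:monge} gives total monotonicity after reversing the order of the values. So the same time and space bounds hold.

Generate $\gamma$ at the exit nodes of the middle layer, one column at a time, and find a node whose forward total is at most its $\gamma$. Such a node exists because the subproblem is feasible. Split there, using that forward total as the limit of the left subproblem and as the initial total of the right one. Both are feasible, and by monotonicity their solutions concatenate to a solution. We stop when the start and end are in consecutive layers, and we reuse the tables across recursive calls.

A subproblem needs only the values of $P$ between its two ends, with admissibility still defined from all of $P$. At depth $j$ there are at most $2^j$ subproblems. Each has $O(s/2^j)$ layers, and together they have at most $p+2^j$ values. Summing $O(K^2(s/2^j)(p+2^j))$ over the $O(\log s)$ depths gives $O(spK^2)$. \qed

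\section{Proof of Lemma~\ref{lem:blocks}}\label{app:blocks}

Split $P$ recursively into halves. Each pair $u<v$ is separated by exactly one split. Consider a split of $n$ values into a left half $L$ and a right half $L'$, and let $c=\max L$.

Put $t_j=((1+\eta)^j-1)/s$ for $j=0,1,\dots$, stopping at the first term above $1$. The numbers $N(c)\pm t_j$ cut a superset of $[0,1]$ into $O(\log s/\eta)$ cells $[\sigma^-,\sigma^+)$. Let $u\in L$ and $v\in L'$, and suppose that $\sigma(u,v)$ lies in a cell whose ends are at distances $t_j$ and $t_{j+1}$ from $N(c)$. Both $\sigma(u,v)$ and $N(c)$ lie in $[N(u),N(v)]$, so $t_j\le N(v)-N(u)$. The width of the cell is thus
\[
t_{j+1}-t_j=\eta(t_j+1/s)\le\eta\bigl(N(v)-N(u)+1/s\bigr).
\]

Fix a cell. By the monotonicity of $\sigma$, for each $v\in L'$ the values $u\in L$ with $\sigma(u,v)$ in the cell are consecutive in $L$. Find this run by binary search, and write it as a disjoint union of $O(\log n)$ dyadic runs of $L$. For each dyadic run $A$ that occurs, create a block in which $B$ is the set of all $v$ that use $A$, and $\sigma^\pm$ are the ends of the cell. Processing $v$ in increasing order keeps $B$ sorted.

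For one cell, $\sum|A|$, $\sum|B|$ and the time are all $O(n\log n)$. Summing over the cells and over the $O(\log p)$ levels of splits proves the lemma. \qed

\section{Proof of Proposition~\ref{prop:np}}\label{app:np}

We reduce from Subset Sum~\cite{karp}; see~\cite{kss} for such a reduction to a different entropy problem. We are given positive integers $a_1,\dots,a_n$ with sum $a$ and an integer $1\le t\le a$. We ask whether $a(S):=\sum_{i\in S}a_i$ equals $t$ for some $S$. Let $\xi=1/(ca^2)$ for a large integer constant $c$.

The vector $X$ has $2n+1$ clusters. For $0\le i\le n$, cluster $2i$ consists of six copies of $2i$. For $1\le i\le n$, cluster $2i-1$ consists of two copies of $2i-1$ and one copy of $2i-1+\xi a_i$. Let $P$ be the set of entries, and let $s=2n+1$.

A codebook that misses a cluster has MSE at least $(1-\xi a)^2>1/2$. Any other codebook has exactly one value per cluster. It is determined by the set $S$ of indices $i$ for which it contains $2i-1+\xi a_i$.
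\begin{itemize}
\item If $i\notin S$, cluster $2i-1$ contributes $\xi a_i(1-\xi a_i)$ to the MSE and sends an expected $\xi a_i$ entries to the value $2i$.
\item If $i\in S$, it contributes $2\xi a_i$ to the MSE and sends an expected $2\xi a_i/(1+\xi a_i)$ entries to the value $2i-2$.
\end{itemize}
Let $H_0$ be the entropy of the cluster sizes. If $y_j$ is the expected count of the value in cluster $j$, then $dH=d\log_2d-\sum_jy_j\log_2y_j$. Moving mass from a count of $3$ to a count of $6$ lowers this at rate $\log_2(6/3)=1$. Taylor's theorem gives
\[
\MSE=\xi\bigl(a+a(S)\bigr)+O(\xi^2a^2),\qquad dH=dH_0-\xi\bigl(a+a(S)\bigr)+O(\xi^2a^2),
\]
with absolute constants. For large $c$, both errors are at most $\xi/8$.

Set $M=\xi(a+t+\frac12)<\frac12$. Choose a rational $b$ with $|db-dH_0+\xi(a+t-\frac12)|\le\xi/8$, which takes polynomial time. Then $\MSE\le M$ if and only if $a(S)\le t$, and $H\le b$ if and only if $a(S)\ge t$. So $\OPT(b)\le M$ exactly when the Subset Sum instance has a solution.

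A solution even satisfies $H\le b-\xi/(4d)$. An algorithm with the guarantee of Theorem~\ref{thm:hard} for $\eps=\xi/(4d)$ would therefore decide the instance, and $\log(1/\eps)$ is polynomial in the input length. \qed

\section{Proof of Proposition~\ref{prop:ts}}\label{app:ts}

If $b<\eps$, then $\OPT_{\mathrm{ts}}(b-\eps)=\infty$, so assume $b\ge\eps$. Let $M_\lambda$ and $H_\lambda$ be the MSE and entropy of the codebook returned for $\lambda$, and let $M^*=\OPT_{\mathrm{ts}}(b-\eps)$. Averaging~\eqref{eq:loss} over an optimal mixture gives
\begin{equation}\label{eq:ts}
M_\lambda-M^*\le\lambda\,(b-\eps/2-H_\lambda).
\end{equation}
Every codebook has an integer MSE between $0$ and $dW^2$.

Start with $\lambda_1=1/(2\log_2s+2)$ and $\lambda_2=2dW^2/\eps$. By~\eqref{eq:loss}, $M_{\lambda_1}$ exceeds the least MSE of any codebook by less than $1$, so it equals that MSE. If $H_{\lambda_1}\le b$, we return this codebook. Otherwise, if $H_{\lambda_2}>b$, then~\eqref{eq:ts} gives $M^*>dW^2$, and we report $M^*=\infty$.

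In the remaining case $b<\log_2s$. Bisect on $\log\lambda$, maintaining $H_{\lambda_1}>b\ge H_{\lambda_2}$, until $\lambda_2\le(1+\eps/(2b))\lambda_1$. This takes the stated number of calls and does not require $H_\lambda$ to be monotone. Mix the two codebooks with the weights $\theta_1,\theta_2$ that make the rate exactly $b$. By~\eqref{eq:ts},
\[
\theta_1M_{\lambda_1}+\theta_2M_{\lambda_2}-M^*
\le-\frac{\lambda_1\eps}2+\theta_2(\lambda_2-\lambda_1)\Bigl(b-\frac\eps2-H_{\lambda_2}\Bigr)
\le-\frac{\lambda_1\eps}2+(\lambda_2-\lambda_1)\,b\le0 .
\]
The mixture therefore has MSE at most $M^*$. \qed

\end{document}
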